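\documentclass[runningheads,a4paper,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,booktabs}

\renewcommand{\paragraph}[1]{\smallskip\par\noindent\textbf{#1.} }
\renewcommand{\phi}{\varphi}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\all}{[\forall]}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\share}{\mathsf{share}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\md}{\mathit{md}}
\newcommand{\Int}{\mathit{Int}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\Bel}{\mathit{Bel}}
\newcommand{\plus}{/\!\!+}

\begin{document}
\title{Virtual Group Knowledge and Belief: A Complexity Dichotomy, Finite Models and Common Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Virtual Group Knowledge: Complexity, Finite Models, Common Knowledge}
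\institute{}
\maketitle

\begin{abstract}
We consider the logics of virtual group knowledge and group belief that Baltag, Gattinger and Gomes interpret on topological evidence models, over a fixed finite set of agents. We determine their complexity for every non-empty family of groups: satisfiability is PSPACE-complete if no group of the family is contained in two others, and EXPTIME-complete otherwise. We extend this classification to hard and soft group evidence. We then add common knowledge and common belief among groups, and give a sound and weakly complete proof system for every family. In all these languages, also with evidence-sharing operators, satisfiable formulas have topological models of singly exponential size, and this bound is optimal.
\end{abstract}

\section{Introduction}

Epistemic Logic ascribes knowledge to groups as well as to individuals. On Kripke models, \emph{distributed knowledge} describes what follows from the members' combined information, and \emph{common knowledge} describes what is fully transparent among them~\cite{FHMV}. For the classical epistemic logics one has complete axioms, small models and tight complexity bounds~\cite{HM}.

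\emph{Topological evidence models}~\cite{BBOS}, which grew out of~\cite{vBP}, describe agents whose evidence may be false or conflicting. Such an agent believes a proposition if some argument for it is compatible with all her evidence. She knows it if, moreover, the argument is true. When several agents pool their evidence, one agent's arguments may defeat another's, so a group can know less than its members. Ram\'irez~\cite{Ramirez} and Fern\'andez Gonz\'alez~\cite{Fernandez,BBF} introduced group notions that avoid this effect.

Baltag, Gattinger and Gomes~\cite{BGG}, building on~\cite{Gomes}, defend the non-monotonic notion under the name of \emph{virtual group knowledge}. Their main theorem~\cite[Thm.~8]{BGG} gives a complete axiomatization and decidability for the knowledge and belief of \emph{individuals and the group of all agents}. They also axiomatize the logic of group evidence and prove it decidable, which yields decidability for knowledge and belief of arbitrary groups. Their decision procedure searches through finite \emph{pseudo-models}. The topological models that they obtain from these are infinite, and the complexity of the logics is not determined. Axiomatizing knowledge and belief for arbitrary groups is posed as an open question, and common knowledge is not part of their languages.

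In this paper we strengthen that theorem in three ways. The set of agents is finite and fixed, and there are infinitely many atoms.

First, we replace decidability by a \emph{complete complexity classification}. For a non-empty family $\G$ of groups, satisfiability for the knowledge and belief of the groups in $\G$ is PSPACE-complete if every member of $\G$ has at most one proper supergroup in $\G$. Otherwise it is EXPTIME-complete, already at modal depth three. So the logic of~\cite[Thm.~8]{BGG} is PSPACE-complete, and it lies exactly on the boundary: \emph{adding any further group makes it EXPTIME-complete}. The classification also covers the evidence modalities.

Second, we prove the \emph{finite model property for the intended topological semantics}, with an optimal, singly exponential bound. For a single agent the finite model property is due to~\cite{BBOS}. For groups, the difficulty is that each group's topology has to be exactly the join of its members' topologies.

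Third, we give a weakly complete axiomatization for \emph{every family of groups, in a language with common knowledge and common belief among groups}. The fragment without the common attitudes answers the question of~\cite{BGG}.

Section~\ref{sec:sem} sets up the semantics. Section~\ref{sec:logics} introduces the languages, states the results and outlines the arguments. Section~\ref{sec:concl} closes with an open question. All proofs are given in the appendix.

\section{Topological Group Attitudes}\label{sec:sem}

We first recall the models and operators of~\cite{BGG}, and then add the common attitudes. For now, all of them are operations on sets of states.

\paragraph{Vocabulary}
We fix a countably infinite set of atoms and a set $A=\{1,\dots,n\}$ of agents. A \emph{group} is a non-empty subset of $A$. The letters $G,H,I,J,L$ stand for groups.

\paragraph{Topological prerequisites}
The \emph{join} of some topologies on a set is the topology generated by their union. The \emph{boundary} of a set is its closure minus its interior. We will use the following elementary fact: if one removes from a space the boundaries of finitely many open or closed sets, what remains is open and dense.

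\subsection{Evidence, Belief and Knowledge of Groups}

\begin{definition}[Topo-E-Models~\cite{BGG}]
A \emph{topo-e-model} $\mathfrak M=(X,\Pi_i,\tau_i,\sem\cdot)_{i\in A}$ consists of a set $X$ of states, a partition $\Pi_i$ and a topology $\tau_i\supseteq\Pi_i$ on $X$ for each agent $i$, and a set $\sem p\subseteq X$ for each atom $p$.
\end{definition}

The cell $\Pi_i(x)$ containing $x$ is agent $i$'s \emph{hard evidence} at $x$, and its non-empty open subsets are her \emph{soft evidence}. A group $I$ has the partition $\Pi_I$ with cells $\Pi_I(x)=\bigcap_{i\in I}\Pi_i(x)$, and the join $\tau_I$ of the topologies $\tau_i$ for $i\in I$. Note that $\Pi_I\subseteq\tau_I$. We write $\Int_I$ and $\Cl_I$ for interior and closure in $\tau_I$.

\paragraph{Group operators}
For $P\subseteq X$, hard evidence, factive soft evidence, belief and knowledge of the group $I$ are given by
\begin{align*}
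\all_I P&=\{x\mid \Pi_I(x)\subseteq P\}, & \Box_I P&=\Int_I P,\\
B_I P&=\all_I\,\Cl_I\,\Int_I P, & K_I P&=\Box_I P\cap B_I P.
\end{align*}
We call these the \emph{basic operators}, and write $\dual{K_I}$ and $\dual{B_I}$ for the duals of $K_I$ and $B_I$. The sets $\all_IP$ and $B_IP$ are unions of $\Pi_I$-cells, and $\Box_IP$ and $K_IP$ are $\tau_I$-open. For $J\subseteq I$, neither $K_JP\subseteq K_IP$ nor $B_JP\subseteq B_IP$ holds in general~\cite[Ex.~2]{BGG}.

\subsection{Common Attitudes and Evidence-Sharing}

\paragraph{Common knowledge and common belief}
Let $\Op$ be a non-empty set of operators of the forms $K_I$ and $B_I$. We put
\[
C_\Op P=\bigcup\{Q\subseteq X\mid Q\subseteq O(P\cap Q)\text{ for all }O\in\Op\}.
\]
This is the greatest fixed point of the monotone map $Q\mapsto\bigcap_{O\in\Op}O(P\cap Q)$. Taking $\Op=\{K_i\mid i\in I\}$ gives common knowledge among the members of $I$, in the fixed-point sense studied topologically by van Benthem and Sarenac~\cite{vBS}; see also~\cite{Fernandez}. Taking $\Op=\{B_i\mid i\in I\}$ gives common belief.

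The parties may also be groups: $C_{\{K_I,K_J\}}$ is common knowledge between two teams, each of which has pooled its evidence. This idea is taken from the \emph{common distributed knowledge} of Baltag and Smets~\cite{BS}.

\paragraph{Evidence-sharing}
The model $\mathfrak M(\share_H)$ of~\cite{BGG} results from giving every agent in $H$ the topology $\tau_H$ and the partition $\Pi_H$. Put $J\plus H=J\cup H$ if $J$ meets $H$, and $J\plus H=J$ otherwise. After the update, a group $J$ has the topology and partition that $J\plus H$ had before. In particular, common knowledge among individuals after sharing is common knowledge among groups before sharing.

\section{Logics, Complexity and Axiomatizations}\label{sec:logics}

We begin with the largest static language, and then turn to its fragments and its dynamic extension. Satisfiability and validity always refer to the class of all topo-e-models.

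\subsection{The Full Static Logic and Its Finite Models}

\begin{definition}[Syntax and Semantics of $\La$]
The formulas of $\La$ are
\[
\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid\all_I\phi\mid\Box_I\phi\mid B_I\phi\mid K_I\phi\mid C_\Op\phi .
\]
The truth set $\sem\phi$ is computed by the Boolean operations and the operators of Section~\ref{sec:sem}. The length $|\phi|$ counts occurrences of atoms, connectives and modalities, and $\md(\phi)$ is the modal depth.
\end{definition}

\begin{theorem}\label{thm:fmp}
Every satisfiable $\phi\in\La$ is satisfiable in a topo-e-model with $2^{O(|\phi|)}$ states, where the constant depends only on $n$. Up to this constant the bound is optimal, even for formulas with a single modality $K_I$. Satisfiability for $\La$ is in EXPTIME.
\end{theorem}

In particular, the static proof systems of~\cite{BGG} are complete for \emph{finite} topo-e-models.

\subsection{The Complexity of Group Knowledge, Belief and Evidence}

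\begin{definition}[Fragments and Shallow Pairs]
Let $\G$ be a non-empty family of groups, and let $\E\subseteq\G$. The fragment $\La(\G,\E)$ has the modalities $K_I,B_I$ for $I\in\G$, the modalities $\Box_I,\all_I$ for $I\in\E$, and no others. The pair $(\G,\E)$ is \emph{shallow} if every group in $\G$ has at most one proper supergroup in $\G$, and every group in $\E$ has none.
\end{definition}

\begin{theorem}[Dichotomy]\label{thm:dich}
If $(\G,\E)$ is shallow, then satisfiability for $\La(\G,\E)$ is PSPACE-complete. Otherwise it is EXPTIME-complete, even for formulas of modal depth at most three.
\end{theorem}

\begin{corollary}\label{cor:table}
Satisfiability for the four static languages of~\cite{BGG} has the complexity shown in Table~\ref{tab:compl}.
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{l@{\quad}l@{\quad}c@{\quad}c}
\toprule
Modalities & Groups & PSPACE-complete & EXPTIME-complete\\
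\midrule
$K,B$ & singletons and $A$ & all $n$ & --\\
$K,B$ & all & $n\le2$ & $n\ge3$\\
$\Box,\all$ & singletons and $A$ & $n=1$ & $n\ge2$\\
$\Box,\all$ & all & $n=1$ & $n\ge2$\\
\bottomrule
\end{tabular}
\medskip
\caption{Complexity of satisfiability with $n$ agents.}\label{tab:compl}
\end{table}

\paragraph{Where the hardness comes from}
Two supergroups of a group $L$ are either incomparable or nested. If they are incomparable, their knowledge operators can be alternated indefinitely within the scope of $K_L$, which then acts as a universal modality.

The nested case $L\subsetneq J\subsetneq I$ exploits non-monotonicity. A belief of $J$ constrains all states that $J$ finds plausible. From such a state, $\dual{B_I}$ can lead to a state that $J$ finds implausible but cannot exclude. Whatever $L$ knows there must in turn hold at some state that $J$ finds plausible. This round trip can simulate an arbitrary accessibility relation.

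\subsection{The Logic of Common Knowledge and Common Belief}

For a non-empty family $\G$ of groups, let $\La_C(\G)$ extend $\La(\G,\emptyset)$ by all modalities $C_\Op$ whose groups belong to $\G$.

\begin{theorem}\label{thm:ax}
For every such $\G$, the system $\mathbf{KBC}_\G$ of Table~\ref{tab:ax} is sound for topo-e-models, and weakly complete for $\La_C(\G)$ with respect to finite topo-e-models. Without \textup{(Fix)} and \textup{(Ind)}, the same holds for $\La(\G,\emptyset)$.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{l@{\quad}l}
\toprule
\multicolumn{2}{l}{\textbf{Normal modal logic for each $K_I$ and $B_I$, and Stalnaker's axioms:}}\\
(T), (KK) & $K_I\phi\to\phi$,\qquad $K_I\phi\to K_IK_I\phi$\\
(CB), (SNI) & $B_I\phi\to\dual{B_I}\phi$,\qquad $\neg B_I\phi\to K_I\neg B_I\phi$\\
(KB), (FB) & $K_I\phi\to B_I\phi$,\qquad $B_I\phi\to B_IK_I\phi$\\
\midrule
\multicolumn{2}{l}{\textbf{Group axioms:}}\\
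(SI) & $B_J\phi\to K_IB_J\phi$\\
(WM) & $(K_J\phi\wedge B_I\phi)\to K_I\phi$\\
(CBD) & $\bigwedge_{H\subseteq I}K_H\phi_H\to\dual{B_I}\bigwedge_{H\subseteq I}\phi_H$\\
\midrule
\multicolumn{2}{l}{\textbf{Genericity axioms:}}\\
(GM) & $B_J\big((\neg K_L\phi\wedge B_I\psi)\to K_I(\neg K_L\phi\vee\psi)\big)$\\
(GC) & $B_J\big((\nu_J\psi\wedge\bigwedge_{H\subseteq I}K_H\phi_H)\to\dual{B_I}(\nu_J\psi\wedge\bigwedge_{H\subseteq I}\phi_H)\big)$\\
\midrule
\multicolumn{2}{l}{\textbf{Common attitudes:}}\\
(Fix) & $C_\Op\phi\to\bigwedge_{O\in\Op}O(\phi\wedge C_\Op\phi)$\\
(Ind) & from $\theta\to\bigwedge_{O\in\Op}O(\phi\wedge\theta)$ infer $\theta\to C_\Op\phi$\\
\bottomrule
\end{tabular}
\medskip
\caption{The system $\mathbf{KBC}_\G$. All groups range over $\G$, with $L\subseteq J\subseteq I$, and $\nu_J\psi$ abbreviates $\bigwedge_{H\subseteq J}\dual{K_H}\psi$.}\label{tab:ax}
\end{table}

The first block is due to Stalnaker~\cite{Stalnaker}; his positive introspection of belief is (SI) with $J=I$. The group axioms are those proposed in the conclusion of~\cite{BGG}, and the last block is standard~\cite{FHMV}.

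The genericity axioms concern \emph{ignorance}. That a subgroup of $J$ does not know something is a $\tau_J$-closed proposition, and $J$ believes that the actual state is off its boundary. So $J$ believes that such ignorance, where present, is supported by factive evidence. That evidence is available to every larger group $I$. Generic Monotonicity (GM) and Generic Consistency (GC) state the resulting analogues of (WM) and (CBD).

\subsection{Adding Evidence-Sharing}

As in~\cite{BGG}, the formula $[\share_H]\phi$ holds at a state of $\mathfrak M$ iff $\phi$ holds at that state in $\mathfrak M(\share_H)$. Let $\Op\plus H$ result from replacing each group $J$ in $\Op$ by $J\plus H$. The \emph{reduction axioms} are
\begin{gather*}
[\share_H]p\leftrightarrow p,\qquad [\share_H]\neg\phi\leftrightarrow\neg[\share_H]\phi,\\
[\share_H]K_J\phi\leftrightarrow K_{J\plus H}[\share_H]\phi,\qquad
[\share_H]B_J\phi\leftrightarrow B_{J\plus H}[\share_H]\phi,\\
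[\share_H]C_\Op\phi\leftrightarrow C_{\Op\plus H}[\share_H]\phi .
\end{gather*}

\begin{theorem}\label{thm:dyn}
Theorem~\ref{thm:fmp} remains true when all modalities $[\share_H]$ are added to $\La$. If $\G$ is the family of all groups, the corresponding extension of $\La_C(\G)$ is soundly and weakly completely axiomatized by $\mathbf{KBC}_\G$, normal modal logic for each $[\share_H]$, and the reduction axioms. For knowledge and belief of the singletons and $A$, satisfiability stays PSPACE-complete when $[\share_A]$ is added.
\end{theorem}

\subsection{Plan of the Proofs}

In a pseudo-model, a group may have evidence that does not come from its members. We repair this without unraveling, by \emph{splitting} each piece of group evidence into one share per member. The whole group can recover the evidence from the shares, but no proper subgroup can. This keeps the model finite (Appendix~\ref{app:split}).

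Next, we characterize satisfiability by \emph{quasi-models}. These are sets of finite types, with \emph{marks} recording the groups for which a state lies off all relevant boundaries. This gives Theorem~\ref{thm:fmp} (Appendix~\ref{app:quasi}). For shallow pairs, a tree of types of polynomial height already determines a model (Appendix~\ref{app:pspace}). For all other pairs we encode global satisfiability in basic modal logic (Appendix~\ref{app:lower}).

For completeness we extract a quasi-model from the maximal consistent sets. The obstacle is that a mark stands for an infinite set of formulas, whereas the rule (Ind) needs a single formula as its invariant. We therefore approximate each mark by one formula, working from larger groups to smaller ones (Appendix~\ref{app:compl}). Theorem~\ref{thm:dyn} follows by reduction (Appendix~\ref{app:dyn}).

\section{Conclusion}\label{sec:concl}

The cost of reasoning about virtual group knowledge and belief depends only on how the groups are nested. Individuals together with pairwise disjoint teams can be handled in polynomial space. As soon as one group lies inside two others, the problem is EXPTIME-complete. Beyond that point, adding further groups, evidence modalities, common attitudes and evidence-sharing does not change the complexity class, and finite models of exponential size always suffice.

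Our languages do not contain the monotonic distributed knowledge $D_I$ of~\cite{Fernandez,BBF}, which pools the members' knowledge rather than their evidence. The splitting construction is not designed to preserve it.

\paragraph{Open Question}
Does the logic with both $K_I$ and $D_I$, for all groups $I$, have the finite model property, and what is its complexity?

\appendix
\section{APPENDIX: Proofs}

Throughout, $\G$ is a non-empty family of groups. All groups, including those occurring in formulas, are taken from $\G$. For Theorem~\ref{thm:fmp}, let $\G$ contain every group.

\subsection{From Finite Pseudo-Models to Finite Topo-E-Models}\label{app:split}

\begin{definition}[Pseudo-Model, cf.~\cite{BGG}]
A \emph{pseudo-model} over $\G$ is a structure $(W,\le_I,\sim_I,\sem\cdot)_{I\in\G}$ with a valuation $\sem\cdot$, preorders $\le_I$ and equivalence relations $\sim_I$ such that ${\le_I}\subseteq{\sim_I}$, and such that ${\le_I}\subseteq{\le_J}$ and ${\sim_I}\subseteq{\sim_J}$ whenever $J\subseteq I$. Formulas are interpreted as in Section~\ref{sec:sem}, taking the $\le_I$-upsets for $\tau_I$ and the $\sim_I$-classes for $\Pi_I$.
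\end{definition}

A finite topo-e-model is a pseudo-model: let $x\le_Iy$ if $y$ is in the least $\tau_I$-neighbourhood of $x$, and $x\sim_Iy$ if $y\in\Pi_I(x)$. Conversely, suppose a finite set carries a preorder $\le_i$ contained in an equivalence relation $\sim_i$ for each agent $i$. Together with a valuation these define a topo-e-model, whose group relations are ${\le_I}=\bigcap_{i\in I}{\le_i}$ and ${\sim_I}=\bigcap_{i\in I}{\sim_i}$.

Call $v$ \emph{$I$-maximal} if $v\le_Iv'$ implies $v'\le_Iv$. Write $w\to_Iv$ if $w\sim_Iv$ and $v$ is $I$-maximal. The clauses for $B_I$ and $K_I$ in the next lemma also appear in~\cite{BGG}.

\begin{lemma}\label{lem:kripke}
In a finite pseudo-model, $\all_I$, $\Box_I$, $B_I$ and $K_I$ are the Kripke modalities for $\sim_I$, $\le_I$, $\to_I$ and the preorder ${\le_I}\cup{\to_I}$, respectively. The operator $C_\Op$ is the Kripke modality for the transitive closure of the union of the relations for the operators in $\Op$.
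\end{lemma}
\begin{proof}
The first two claims are immediate. The $I$-maximal points of a $\sim_I$-class form an upset, which is dense in the class by finiteness. Any upset that is dense in the class contains a point above each of these maximal points, and hence contains all of them. This gives the clauses for $B_I$ and $K_I$. The relation ${\le_I}\cup{\to_I}$ is transitive because it is contained in $\sim_I$ and the maximal points form an upset. The last claim is the usual description of a greatest fixed point of Kripke modalities.\qed
\end{proof}

A \emph{test} on a set $W$ is a pair $(H,U)$ with $H\in\G$ and $U\subseteq W$, designated as \emph{hard} or \emph{soft}. A point \emph{passes} the test if it lies in $U$. A finite list of tests \emph{presents} the following relations:
\begin{itemize}
\item $w\sim_Iv$ iff $w$ and $v$ pass the same hard tests with $H\subseteq I$;
\item $w\le_Iv$ iff $w\sim_Iv$ and $v$ passes every soft test with $H\subseteq I$ that $w$ passes.
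\end{itemize}
These relations always satisfy the conditions on a pseudo-model. Every finite pseudo-model is presented in this way: for each $H$, take the $\sim_H$-classes as hard tests and the $\le_H$-upsets as soft tests.

We now split each test among the members of its group. For hard tests we use secret sharing by parity; related copying constructions are known for intersections of relations, see e.g.~\cite{BvD}. Soft tests need a monotone operation, and for them we use conjunction.

\begin{proposition}[Splitting]\label{prop:split}
Let a finite pseudo-model on $W$ be presented by $k$ tests. There are a topo-e-model on a set $X$ of size at most $|W|\cdot2^{nk}$ and a surjection $\pi:X\to W$ such that $x$ and $\pi(x)$ satisfy the same formulas, for all $x\in X$.
\end{proposition}
\begin{proof}
Let the tests be $(H_j,U_j)$ for $1\le j\le k$. Let $X$ consist of the pairs $(w,b)$, where $w\in W$ and $b$ is a family of bits $b_{j,i}$, with $j\le k$ and $i\in H_j$, such that:
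\begin{itemize}
\item for each hard test $j$, the sum $\sum_{i\in H_j}b_{j,i}$ is odd iff $w\in U_j$;
\item for each soft test $j$, all bits $b_{j,i}$ equal $1$ iff $w\in U_j$.
\end{itemize}
Agent $i$ \emph{holds} the bits $b_{j,i}$. Put $(w,b)\sim_i(v,b')$ if the hard bits held by $i$ are the same in $b$ and $b'$. Put $(w,b)\le_i(v,b')$ if, in addition, no soft bit held by $i$ decreases from $b$ to $b'$. Let $\pi(w,b)=w$, and pull back the valuation along $\pi$. This defines a topo-e-model of the required size. Since groups are non-empty, $\pi$ is onto. We show that $\pi$ is a bounded morphism for $\sim_I$ and $\le_I$, for each $I\in\G$.

\emph{Forth.} If $H_j\subseteq I$, then all bits of test $j$ are held by members of $I$. So $(w,b)\sim_I(v,b')$ implies that $w$ and $v$ agree on all such hard tests. If moreover $(w,b)\le_I(v,b')$, then $v$ passes every such soft test that $w$ passes.

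\emph{Back.} Let $(w,b)\in X$ and $w\sim_Iv$. We choose $b'$ test by test, keeping the bits of every test on which $w$ and $v$ agree. If they disagree on a hard test $j$, then $H_j\not\subseteq I$, and we flip the bit of one agent in $H_j\setminus I$. If only $v$ passes a soft test, we set all its bits to $1$. If only $w$ passes a soft test $j$, we set one of its bits to $0$. Then $(v,b')\in X$ and $(w,b)\sim_I(v,b')$. If moreover $w\le_Iv$, the last case arises only for $H_j\not\subseteq I$. We then choose the bit of an agent outside $I$, and obtain $(w,b)\le_I(v,b')$.

Thus $\pi^{-1}$ commutes with the Boolean operations, $\all_I$ and $\Box_I$, and hence with $B_I$ and $K_I$. In a finite structure, $C_\Op P$ is reached by iterating $Q\mapsto\bigcap_{O\in\Op}O(P\cap Q)$ finitely often, starting from the set of all states. So $\pi^{-1}$ commutes with $C_\Op$ as well.\qed
\end{proof}

\subsection{Quasi-Models and the Finite Model Property (Theorem~\ref{thm:fmp})}\label{app:quasi}

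Fix a formula $\phi\in\La$. Let $\Phi$ be the least set that contains $\phi$, is closed under subformulas, contains $K_I\psi$ iff it contains $B_I\psi$, and contains $O(\psi\wedge C_\Op\psi)$ whenever $C_\Op\psi\in\Phi$ and $O\in\Op$. Since $n$ is fixed, $|\Phi|$ is linear in $|\phi|$.

For each $I\in\G$ take a new symbol $m_I$, called a \emph{mark}. The \emph{hard items} of $I$ are the formulas $\all_I\psi$ and $B_I\psi$ in $\Phi$. The \emph{soft items} of $I$ are the formulas $\Box_I\psi$ and $K_I\psi$ in $\Phi$, and the mark $m_I$.

\begin{definition}[Types]
A \emph{type} is a set $s\subseteq\Phi\cup\{m_I\mid I\in\G\}$ such that, for formulas in $\Phi$:
\begin{description}
\item[(T1)] $\neg\psi\in s$ iff $\psi\notin s$, and $\psi\wedge\chi\in s$ iff $\psi,\chi\in s$;
\item[(T2)] if one of $\all_I\psi$, $\Box_I\psi$, $K_I\psi$ is in $s$, then $\psi\in s$;
\item[(T3)] if $K_I\psi\in s$ then $B_I\psi\in s$, and the converse holds when $m_I\in s$;
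\item[(T4)] if $C_\Op\psi\in s$, then $O(\psi\wedge C_\Op\psi)\in s$ for all $O\in\Op$.
\end{description}
\end{definition}

Let $s^I$ be the set of those members of $s$ that are soft items of groups $J\subseteq I$. Put $s\sim_It$ if $s$ and $t$ contain the same hard items of groups $J\subseteq I$, and put
\[
s\le_It\quad\text{iff}\quad s\sim_It,\ \ s^I\subseteq t^I,\ \text{ and }\ s^J=t^J\text{ whenever }m_J\in s^I .
\]
These relations are presented by linearly many tests. For each item $e$ of a group $J$, take the test $(J,\{s\mid e\in s\})$, which is hard or soft according to $e$. For each $J$ and each soft item $e$ of a group contained in $J$, add the soft test $(J,\{s\mid m_J\in s,\ e\notin s\})$. So every set of types is a pseudo-model, with $p$ true at $s$ iff $p\in s$. The definition also gives:
\begin{equation}\label{eq:strict}
\text{if }s\le_It,\text{ then }t\le_Is\text{ iff }s^I=t^I.
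\end{equation}
In particular, $s\le_It$ and $m_I\in s$ imply $t\le_Is$.

Each basic operator $O$ gets a relation $R_O$ on types. For $\all_I$ it is $\sim_I$, and for $\Box_I$ it is $\le_I$. We let $sR_{B_I}t$ iff $s\sim_It$ and $m_I\in t$, and we let $R_{K_I}={\le_I}\cup R_{B_I}$. By (T2) and (T3),
\begin{equation}\label{eq:box}
\text{if }O\psi\in s\text{ and }sR_Ot,\text{ then }\psi\in t.
\end{equation}
An \emph{$\Op$-path} is a path of length at least one for the relation $\bigcup_{O\in\Op}R_O$.

\begin{definition}[Quasi-Model]
A set $S$ of types is a \emph{quasi-model} if, for every $s\in S$:
\begin{description}
\item[(Q1)] for every $I\in\G$ there is $t\in S$ with $s\le_It$ and $m_I\in t$;
\item[(Q2)] if $O$ is basic and $O\psi\in\Phi\setminus s$, there is $t\in S$ with $sR_Ot$ and $\psi\notin t$;
\item[(Q3)] if $C_\Op\psi\in\Phi\setminus s$, some $\Op$-path within $S$ leads from $s$ to a type without $\psi$.
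\end{description}
It is a quasi-model \emph{for $\phi$} if one of its types contains $\phi$.
\end{definition}

Given $S$ and $C_\Op\psi\in\Phi$, call $s\in S$ \emph{safe} if it has no path as in (Q3). For $O\in\Op$, every $R_O$-successor in $S$ of a safe type is safe and contains $\psi$. Condition (Q3) says that all safe types contain $C_\Op\psi$.

\begin{lemma}\label{lem:q2m}
If there is a quasi-model for $\phi$, then $\phi$ is satisfiable in a topo-e-model with $2^{O(|\phi|)}$ states.
\end{lemma}
\begin{proof}
View the quasi-model $S$ as a pseudo-model. By (Q1) and~\eqref{eq:strict}, its $I$-maximal points are exactly its types containing $m_I$. So the relations of Lemma~\ref{lem:kripke} are the restrictions of the relations $R_O$ to $S$.

By induction, a formula of $\Phi$ is true at $s\in S$ iff it belongs to $s$. The Boolean steps use (T1), and the steps for basic operators use~\eqref{eq:box} and (Q2). If $C_\Op\psi\in s$, then by (T4) and~\eqref{eq:box} every $\Op$-path from $s$ ends in a type containing $\psi$ and $C_\Op\psi$. If $C_\Op\psi\notin s$, we use (Q3). Finally, $|S|\le2^{|\Phi|+|\G|}$ and the number of tests is linear in $|\phi|$, so Proposition~\ref{prop:split} gives the required model.\qed
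\end{proof}

\begin{lemma}\label{lem:m2q}
If $\phi$ is satisfiable, then there is a quasi-model for $\phi$.
\end{lemma}
\begin{proof}
Take a topo-e-model on $X$ satisfying $\phi$. We define sets $\sem{m_I}$ by recursion on $|I|$. Remove from $X$ the $\tau_I$-boundaries of the sets $\sem e$, where $e\ne m_I$ is a soft item of a group contained in $I$, and let $\sem{m_I}$ be what remains. Inductively, all these sets $\sem e$ are $\tau_I$-open. So $\sem{m_I}$ is open and dense in $\tau_I$.

Let $\tp(x)$ consist of the marks and formulas of $\Phi$ that are true at $x$, and let $S=\{\tp(x)\mid x\in X\}$. Conditions (T1), (T2), (T4) and the first half of (T3) are clear. For the second half, let $x\in\sem{m_I}\cap\sem{B_I\psi}$. The open set $\sem{K_I\psi}$ is dense in $\Pi_I(x)$, and $x$ is not on its boundary, so $x\in\sem{K_I\psi}$. Thus $S$ is a set of types.

Every $x\in\sem{m_J}$ has a $\tau_J$-open neighbourhood on which $y\mapsto\tp(y)^J$ is constant. Given $x$ and $I$, intersect these neighbourhoods for all $m_J\in\tp(x)^I$, the sets $\sem e$ for all $e\in\tp(x)^I$, and the cell $\Pi_I(x)$. The result is a $\tau_I$-open neighbourhood $U$ of $x$ such that $\tp(x)\le_I\tp(y)$ for all $y\in U$. As $U$ meets the dense set $\sem{m_I}$, (Q1) follows.

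Next, for every basic operator $O$,
\begin{equation}\label{eq:nbhd}
x\in O\big(\{y\mid\tp(x)\,R_O\,\tp(y)\}\big).
\end{equation}
Indeed, for $\all_I$ the displayed set contains $\Pi_I(x)$, and for $\Box_I$ it contains $U$. For $B_I$ it contains $\Pi_I(x)\cap\sem{m_I}$, which is open and dense in $\Pi_I(x)$. For $K_I$ it contains both this set and $U$.

Since $O$ is monotone, \eqref{eq:nbhd} gives (Q2). For (Q3), let $Q$ be the set of states whose type is safe for $C_\Op\psi$. By~\eqref{eq:nbhd}, $Q\subseteq O(\sem\psi\cap Q)$ for all $O\in\Op$. Hence $Q\subseteq\sem{C_\Op\psi}$.\qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:fmp}}
The size bound follows from Lemmas~\ref{lem:q2m} and~\ref{lem:m2q}. To decide satisfiability we use Pratt's elimination method~\cite{Pratt}. Start with all types, and repeatedly delete a type that violates (Q1), (Q2) or (Q3) relative to the current set. No member of any quasi-model is ever deleted, and the final set is a quasi-model. So $\phi$ is satisfiable iff a type containing it survives. The running time is polynomial in $2^{|\Phi|+|\G|}$.

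For optimality, write $K$ for $K_I$ and consider the following formula, whose length is linear in $k$:
\[
q_0\wedge K\bigwedge_{j<k}\Big(q_j\to\dual K\big(q_{j+1}\wedge K(q_k\to p_j)\big)\wedge\dual K\big(q_{j+1}\wedge K(q_k\to\neg p_j)\big)\Big).
\]
Order the binary strings of length at most $k$ by extension, and add a greatest point at which all atoms are false. Make $q_j$ true at the strings of length $j$, and let $p_0,\dots,p_{k-1}$ record the bits of the strings of length $k$. With $\sim_I$ universal, this pseudo-model over $\{I\}$ satisfies the formula at the empty string. So the formula is satisfiable, by Proposition~\ref{prop:split}. In any finite model of it, the relation for $K$ is a preorder. Hence all $2^k$ valuations of $p_0,\dots,p_{k-1}$ occur at $q_k$-states.\qed

\subsection{Polynomial Space for Shallow Pairs}\label{app:pspace}

Let $(\G,\E)$ be shallow, let $\phi\in\La(\G,\E)$, and define $\Phi$ and types as above. Call a group \emph{upper} if it is maximal in $\G$, and \emph{lower} otherwise. By shallowness, a lower group is not in $\E$, and it has exactly one proper supergroup in $\G$, which is upper. Put
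\[
\ell=|\Phi|+|\G|,\qquad h=(\ell+2)^2,\qquad N=(h+1)\cdot\md(\phi).
\]
We will search depth-first for a tree of height at most $N$, in the manner of~\cite{Ladner,HM}.

\paragraph{Requests}
For $G\in\G$, a \emph{soft $G$-request} of a type $s$ asks for a type $t$ with $s\le_Gt$ and a further property. The requests are:
\begin{itemize}
\item $m_G\in t$;
\item $\psi\notin t$, for each $\Box_G\psi\in\Phi\setminus s$ and each $K_G\psi\in\Phi\setminus s$ with $B_G\psi\in s$.
\end{itemize}
A \emph{hard $G$-request} of $s$ asks for a type $t$ with $s\sim_Gt$ and a further property. The requests are:
\begin{itemize}
\item $m_G\in t$;
\item $m_G\in t$ and $\psi\notin t$, for each $B_G\psi\in\Phi\setminus s$;
\item $\psi\notin t$, for each $\all_G\psi\in\Phi\setminus s$.
\end{itemize}
By (Q1) and (Q2), every request of a member of a quasi-model is met within that quasi-model. For $K_G\psi$, note that $B_G\psi\in s$ excludes an $R_{B_G}$-successor without $\psi$, by~\eqref{eq:box}.

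If $s\sim_Gs'$, then $s$ and $s'$ have the same hard $G$-requests, met by the same types. If $s\le_Gs'\le_Gs$, the same holds for soft $G$-requests.

\paragraph{Witness trees}
Consider finite rooted trees in which each node $u$ carries a type $s_u$, and each edge from $u$ to a child $v$ carries a request of $s_u$ that is met by $s_v$. An edge is hard or soft, and has a group, according to its request. A \emph{$G$-edge} is an edge whose group contains $G$. Along a $G$-edge we have $s_u\sim_Gs_v$, and along a soft $G$-edge we have $s_u\le_Gs_v$.

A child $v$ of $u$ \emph{inherits} its hard $G$-requests if the edge from $u$ to $v$ is a $G$-edge. It \emph{inherits} its soft $G$-requests if that edge is a soft $G$-edge and $s_v\le_Gs_u$. The root inherits nothing.

The tree is a \emph{witness tree} if the type of its root contains $\phi$, nodes of depth $N$ are leaves, and each node of smaller depth has exactly one outgoing edge for each request that it does not inherit, and no other outgoing edges. We write $d(u)$ for the depth of $u$.

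The \emph{$G$-cells} of a witness tree are its connected components under $G$-edges. The \emph{$G$-blocks} are its connected components under soft $G$-edges. Each cell or block is itself a rooted tree.

\begin{lemma}\label{lem:height}
In a witness tree, $G$-cells have height less than $h$ if $G$ is upper, and $G$-blocks have height less than $h$ if $G$ is lower.
\end{lemma}
\begin{proof}
Consider a descending path of soft $G$-edges. The sets $s_u^G$ have at most $\ell$ elements and never shrink along it. If an edge other than the first has group exactly $G$, then its source does not inherit its soft $G$-requests. By~\eqref{eq:strict}, the set $s_u^G$ grows strictly along the preceding edge. So at most $\ell+1$ edges of the path have group exactly $G$.

If $G$ is upper, all $G$-edges have group exactly $G$, so such a path has length at most $\ell+1$. Moreover, on any descending path of $G$-edges only the first edge can be hard, because all later sources inherit their hard $G$-requests. So $G$-cells have height at most $\ell+2<h$.

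If $G$ is lower, let $I$ be its proper supergroup. The edges with group $G$ cut the path into at most $\ell+2$ runs of soft $I$-edges. Since $I$ is upper, each run has length at most $\ell+1$. The total length is at most $(\ell+1)(\ell+3)=h-1$.\qed
\end{proof}

The lemma does not bound the height of a lower group's cells. We will compensate by placing all maximal points of such a cell near its root.

\begin{proposition}\label{prop:tree}
The formula $\phi$ is satisfiable iff it has a witness tree.
\end{proposition}
\begin{proof}
If $\phi$ is satisfiable, we build a witness tree from the root downwards, choosing all types in a quasi-model for $\phi$ (Lemma~\ref{lem:m2q}).

Conversely, take a witness tree. For a $G$-cell, call the children of its root along hard edges with group exactly $G$ its \emph{anchors}. Passing to the nearest ancestor (possibly $u$ itself) that does not inherit a given request, we see:
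\begin{quote}
$(\ast)$ If $d(u)<N$, then each hard $G$-request of $s_u$ is met at an anchor of the $G$-cell of $u$, and each soft $G$-request of $s_u$ is met in the $G$-block of $u$.
\end{quote}
For lower $G$, the \emph{cap} of a $G$-cell is the union of the $G$-blocks of its anchors. Since $G\notin\E$, every anchor carries $m_G$. An anchor is the root of its block, so every node of the cap carries $m_G$.

\emph{The pseudo-model.} Its states are the nodes, and $p$ is true at $u$ iff $p\in s_u$. Put $u\approx_Gv$ if $u$ and $v$ lie in the same $G$-cell. Put $u\preceq_Gv$ if
\begin{itemize}
\item[(a)] $u$ and $v$ lie in the same $G$-block and $s_u\le_Gs_v$, or
\item[(b)] $G$ is lower and $v$ lies in the cap of the $G$-cell of $u$.
\end{itemize}
Clearly $\preceq_G$ is reflexive and contained in $\approx_G$. It is transitive, since (a) is transitive and caps are unions of blocks. If $J\subsetneq I$, then $I$ is upper, so only (a) applies to $I$. Every $I$-edge is a $J$-edge, whence ${\preceq_I}\subseteq{\preceq_J}$ and ${\approx_I}\subseteq{\approx_J}$. We thus have a finite pseudo-model.

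\emph{Maximal points.} Suppose $d(u)+h<N$, and consider the $G$-cell of $u$.

Let $G$ be upper. By Lemma~\ref{lem:height}, all nodes of the cell have depth at most $d(u)+h$. By $(\ast)$, each of them is $\preceq_G$-below a node carrying $m_G$. Together with~\eqref{eq:strict}, this shows that the $G$-maximal nodes of the cell are exactly those carrying $m_G$.

Let $G$ be lower. The cap is non-empty by $(\ast)$. It is an upset, and each of its nodes lies above the whole cell. So the $G$-maximal nodes of the cell are exactly those of the cap. By Lemma~\ref{lem:height}, all nodes of the cap and of the $G$-block of $u$ have depth at most $d(u)+h$.

Now let $O\psi\in\Phi$, where $O$ has group $G$; if $G$ is lower, $O$ is $K_G$ or $B_G$. For the accessibility relations of Lemma~\ref{lem:kripke}, both cases yield the following.
\begin{itemize}
\item[(i)] Every $O$-successor $v$ of $u$ satisfies $d(v)\le d(u)+h$ and $s_uR_Os_v$. Here a step of kind (b) gives $s_uR_{B_G}s_v$.
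\item[(ii)] If $O\psi\notin s_u$, then $u$ has an $O$-successor $v$ with $\psi\notin s_v$. This follows from $(\ast)$, because anchors carrying $m_G$ are $G$-maximal. For $O=K_G$, use the soft request if $B_G\psi\in s_u$, and the hard request for $B_G\psi$ otherwise.
\end{itemize}

\emph{Truth.} We claim that for $\chi\in\Phi$ and $d(u)+(h+1)\cdot\md(\chi)\le N$, the formula $\chi$ is true at $u$ iff $\chi\in s_u$. We argue by induction on $\chi$. The Boolean steps are immediate. If $\chi=O\psi$, then $d(u)+h<N$. By (i), the induction hypothesis for $\psi$ applies at every $O$-successor of $u$. The claim then follows from (i), (ii) and~\eqref{eq:box}.

So $\phi$ is true at the root, and Proposition~\ref{prop:split} gives a topo-e-model for $\phi$.\qed
\end{proof}

\begin{corollary}\label{cor:pspace}
For shallow $(\G,\E)$, satisfiability for $\La(\G,\E)$ is in PSPACE.
\end{corollary}
\begin{proof}
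Guess a witness tree depth-first. It suffices to store the types on the current branch and the request being processed at each of them. The branch has at most $N+1$ nodes, and each type has polynomially many requests. This takes polynomial space, and Savitch's theorem removes the nondeterminism.\qed
\end{proof}

\subsection{Lower Bounds and the Dichotomy (Theorem~\ref{thm:dich})}\label{app:lower}

By Theorem~\ref{thm:fmp} and Proposition~\ref{prop:split}, a formula is satisfiable iff it is satisfiable in a finite pseudo-model over any non-empty family containing the groups that it mentions. So we may use Lemma~\ref{lem:kripke} throughout. We rely on two known results about the basic modal language.
\begin{itemize}
\item Satisfiability on preorders is PSPACE-hard~\cite{Ladner}.
\item It is EXPTIME-hard to decide, given $\alpha$ and $\beta$, whether some Kripke model makes $\alpha$ true everywhere and $\beta$ true somewhere~\cite{CL,Hem}. We call this a \emph{model of $(\alpha,\beta)$}.
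\end{itemize}
In both problems finite models suffice, by filtration~\cite{BRV}.

\begin{lemma}\label{lem:pshard}
Satisfiability for formulas whose only modality is $K_I$ is PSPACE-hard.
\end{lemma}
\begin{proof}
Let $g$ be a fresh atom. Define $\psi^g$ by $(\Box\chi)^g=K_I(g\to\chi^g)$, leaving atoms and connectives unchanged. Suppose $\psi$ is satisfied on a finite preorder. Make $g$ true on it, add a greatest point where $g$ is false, and let $\sim_I$ be universal. The resulting pseudo-model satisfies $g\wedge\psi^g$. Conversely, take a finite pseudo-model of $g\wedge\psi^g$. Restricting the preorder ${\le_I}\cup{\to_I}$ to the $g$-states gives a model of $\psi$.\qed
\end{proof}

\begin{proposition}\label{prop:exphard}
If $(\G,\E)$ is not shallow, then satisfiability for formulas of $\La(\G,\E)$ of modal depth at most three is EXPTIME-hard.
\end{proposition}
\begin{proof}
Let $\alpha$ and $\beta$ be given. Below, $\chi$ and $\chi'$ range over the formulas such that $\Box\chi$, respectively $\Box\chi'$, is a subformula of $\alpha$ or $\beta$. Take fresh atoms $g$, $r$ and $q_\chi$. For a subformula $\psi$, let $\bar\psi$ be the propositional formula obtained by replacing each outermost $\Box\chi$ with $q_\chi$. We first prepare the two directions of the reductions.

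Call a set $Y$ of states of a pseudo-model \emph{good} if $\bar\alpha$ holds throughout $Y$, $\bar\beta$ holds somewhere in $Y$, and the following condition is met. Whenever $q_\chi$ fails at $w\in Y$, there is $v\in Y$ that falsifies $\bar\chi$ and satisfies $\bar\chi'$ for every $q_{\chi'}$ true at $w$. A good set yields a model of $(\alpha,\beta)$: let $w$ see $v$ iff $v$ satisfies $\bar\chi'$ for every $q_{\chi'}$ true at $w$. By induction, each subformula $\psi$ is then equivalent to $\bar\psi$ on $Y$.

In the other direction, given a finite model of $(\alpha,\beta)$ with frame $(W,R)$, we use the disjoint union $W\cup R\cup\{\infty\}$ as set of states. At $w\in W$, the old atoms keep their values, $q_\chi$ gets the value of $\Box\chi$, $g$ is true and $r$ is false. At the pairs $(w,v)\in R$ only $r$ is true, and at $\infty$ no atom is true.

Since $(\G,\E)$ is not shallow, one of the following cases applies.

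\smallskip\noindent
\emph{Case 1: there are $J\subsetneq I$ in $\G$ such that $J\in\E$, or $L\subsetneq J$ for some $L\in\G$.} Let $M$ be $\Box_J$ if $J\in\E$, and $K_L$ otherwise. Either way, every $\le_J$-successor is an $M$-successor. Define
\begin{align*}
\delta_\chi&=\big(q_\chi\to B_I(\neg g\to M(g\to\bar\chi))\big)\wedge\big(\neg q_\chi\to\dual{B_I}(\neg g\wedge M(g\to\neg\bar\chi))\big),\\
\phi_1&=\dual{B_J}\bar\beta\wedge B_J\Big(g\wedge\bar\alpha\wedge\bigwedge_\chi\delta_\chi\Big).
\end{align*}

Suppose $\phi_1$ holds at $x$ in a finite pseudo-model. We show that $Y=\{w\mid x\to_Jw\}$ is good. The conditions on $\bar\alpha$ and $\bar\beta$ are clear. Let $q_\chi$ fail at $w\in Y$. Then some $y$ with $w\to_Iy$ satisfies $\neg g\wedge M(g\to\neg\bar\chi)$. It also satisfies $M(g\to\bar\chi')$ for every $q_{\chi'}$ true at $w$. Choose a $J$-maximal $v$ with $y\le_Jv$. Since $x\sim_Jw\sim_Jy\sim_Jv$, we have $v\in Y$, and so $g$ holds at $v$. As $v$ is an $M$-successor of $y$, it is the required state.

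Conversely, start from a finite model of $(\alpha,\beta)$ and define the following relations.
\begin{itemize}
\item $\le_I$ is the identity. The $\sim_I$-classes are $\{\infty\}$ and the sets $\{w\}\cup\{(w,v)\mid wRv\}$ for $w\in W$.
\item $\le_J$ is the identity together with $(w,v)\le_Jv$ for $wRv$. The $\sim_J$-classes are $\{\infty\}$ and $W\cup R$.
\item If $L$ is used, $\le_L$ extends $\le_J$ by putting $\infty$ above every state, and $\sim_L$ is universal.
\end{itemize}
This is a pseudo-model. At $w\in W$, the operator $B_J$ ranges over $W$, while $B_I$ ranges over $w$ and the pairs $(w,v)\in R$. The only $M$-successor of $(w,v)$ that satisfies $g$ is $v$. Hence $\phi_1$ holds at every point of $W$.

\smallskip\noindent
\emph{Case 2: some $L\in\G$ has incomparable supergroups $I,J\in\G$.} Define
\begin{align*}
\eta_\chi&=\big(q_\chi\leftrightarrow K_I(r\to K_J(g\to\bar\chi))\big),\\
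\phi_2&=g\wedge\bar\beta\wedge K_L\Big(B_I\neg r\wedge B_J\neg g\wedge\big(g\to\bar\alpha\wedge\bigwedge_\chi\eta_\chi\big)\Big).
\end{align*}

Suppose $\phi_2$ holds at $x$ in a finite pseudo-model. Let $Y$ be the set of $g$-states $w$ with $x\le_Lw$. Then $x\in Y$, and $\bar\alpha$ holds throughout $Y$. Let $q_\chi$ fail at $w\in Y$. Then $w$ has a $K_I$-successor $y$ satisfying $r$, and $y$ has a $K_J$-successor $v$ satisfying $g\wedge\neg\bar\chi$. Since $B_I\neg r$ holds at $w$, we must have $w\le_Iy$, and so $x\le_Ly$. Thus $B_J\neg g$ holds at $y$, which forces $y\le_Jv$, and so $v\in Y$. By $\eta_{\chi'}$, the state $v$ satisfies $\bar\chi'$ for every $q_{\chi'}$ true at $w$. So $Y$ is good.

Conversely, start from a finite model of $(\alpha,\beta)$. Let $\le_L$ and all three equivalence relations be universal. Let $\le_I$ be the least preorder with greatest point $\infty$ such that $w\le_I(w,v)$ for $wRv$. Let $\le_J$ be the least preorder with greatest point $\infty$ such that $(w,v)\le_Jv$ for $wRv$. As $I$ and $J$ are incomparable, this is a pseudo-model over $\{L,I,J\}$. Both $B_I$ and $B_J$ range over $\infty$ alone. At $w\in W$, the formula $K_I(r\to K_J(g\to\bar\chi))$ says that $\chi$ holds at all $R$-successors of $w$. Hence $\phi_2$ holds at every point of $W$ satisfying $\beta$.

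\smallskip
Both $\phi_1$ and $\phi_2$ have modal depth at most three and are computable in polynomial time.\qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:dich} and Corollary~\ref{cor:table}}
For shallow pairs, combine Corollary~\ref{cor:pspace} and Lemma~\ref{lem:pshard}. For the other pairs, combine Theorem~\ref{thm:fmp} and Proposition~\ref{prop:exphard}.

The first two rows of Table~\ref{tab:compl} are instances with $\E=\emptyset$. The last two rows have $\E=\G$, except that $K_I$ and $B_I$ are now abbreviations, so the lower bounds need a check. For $n\ge2$, use $\phi_1$ with $J=\{1\}$, $I=A$ and $M=\Box_J$. It contains no knowledge operator, and unfolding belief increases its length only linearly. For $n=1$, the modality $\Box_1$ is interpreted on arbitrary finite preorders, so~\cite{Ladner} applies directly.\qed

\subsection{Soundness and Completeness (Theorem~\ref{thm:ax})}\label{app:compl}

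\begin{proposition}\label{prop:sound}
The system $\mathbf{KBC}_\G$ is sound for topo-e-models.
\end{proposition}
\begin{proof}
The first block concerns a single pair $(\tau_I,\Pi_I)$, and is sound for any such pair by~\cite[Thm.~8]{BGG}. (Fix) and (Ind) follow from the definition of $C_\Op$. (SI) holds because $\sem{B_J\phi}$ is a union of $\Pi_I$-cells, and (WM) because $\Int_JP\subseteq\Int_IP$. Next,
\begin{equation}\label{eq:cons}
\Int_IP\subseteq\dual{B_I}P,
\end{equation}
since a point of $\Int_IP$ is not in $\Cl_I\Int_I(X\setminus P)$. This gives (CBD).

For (GM) and (GC), let $F$ be $\sem{\neg K_L\phi}$ or $\sem{\nu_J\psi}$, respectively. This set is $\tau_J$-closed, so the complement of its $\tau_J$-boundary is open and dense in $\tau_J$. It suffices to verify the implication under $B_J$ at each point $x$ of that complement. If $x$ satisfies the antecedent, then $x\in F$, and hence $x\in\Int_JF\subseteq\Int_IF$. For (GM), $x$ then lies in both $\Box_I(F\cup\sem\psi)$ and $B_I(F\cup\sem\psi)$. For (GC), $x$ lies in $\Int_I(F\cap\bigcap_{H\subseteq I}\sem{\phi_H})$, and~\eqref{eq:cons} applies.\qed
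\end{proof}

For completeness, fix a consistent $\phi\in\La_C(\G)$, and define $\Phi$ and types as in Appendix~\ref{app:quasi}. The letters $\Gamma,\Delta$ denote maximal consistent sets in the whole language $\La_C(\G)$. For $O\in\{K_I,B_I\}$, we call $\Delta$ an \emph{$O$-successor} of $\Gamma$ if $O\psi\in\Gamma$ always implies $\psi\in\Delta$. By the usual Existence Lemma~\cite{BRV}, $O\psi\in\Gamma$ iff all $O$-successors of $\Gamma$ contain $\psi$.

Let $\Bel_I=\{\gamma\mid{}\vdash B_I\gamma\}$. This set is closed under conjunction and provable consequence. By (FB), it is also closed under prefixing $K_I$. It is contained in every $B_I$-successor of every $\Gamma$.

\begin{lemma}\label{lem:derived}
\textup{(a)} The set $\Bel_I$ contains all formulas $B_I\psi\to K_I\psi$.
\textup{(b)} If $\Delta$ is a $K_I$- or $B_I$-successor of $\Gamma$, and $J\subseteq I$, then $\Gamma$ and $\Delta$ contain the same formulas $B_J\psi$.
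\end{lemma}
\begin{proof}
By (SI), (SNI) and (KB), we have $\vdash B_J\psi\to B_JB_J\psi$ and $\vdash\neg B_J\psi\to B_J\neg B_J\psi$. With (CB), this gives $\vdash\neg B_J\psi\leftrightarrow B_J\neg B_J\psi$.

For (a), the formula $B_I(B_I\psi\to K_I\psi)$ follows from $B_I\psi$ by (FB), and from $\neg B_I\psi$ by the equivalence just obtained. For (b), that equivalence and (SI) give $\vdash\neg B_J\psi\to K_I\neg B_J\psi$. Together with (SI), this settles the case of $K_I$-successors. By (KB), every $B_I$-successor is a $K_I$-successor.\qed
\end{proof}

\paragraph{Generic pairs}
A \emph{chain} is a possibly empty subset of $\G$ that is linearly ordered by inclusion. For a chain $c$, put
\[
\tp(\Gamma,c)=(\Gamma\cap\Phi)\cup\{m_J\mid J\in c\}.
\]
Call $(\Gamma,c)$ \emph{generic} if $\Bel_J\subseteq\Gamma$ for all $J\in c$. Let $S$ be the set of all $\tp(\Gamma,c)$ with $(\Gamma,c)$ generic. Its members are types, by (T), (KB), Lemma~\ref{lem:derived}(a) and (Fix). We will show that $S$ is a quasi-model.

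\begin{lemma}\label{lem:Q1}
The set $S$ satisfies \textup{(Q1)}.
\end{lemma}
\begin{proof}
Let $s=\tp(\Gamma,c)$ with $(\Gamma,c)$ generic, and let $I\in\G$. If $I\in c$, take $t=s$. Otherwise let $c'=\{J\in c\mid J\subseteq I\}$.

If $c'$ is empty, put $\nu=\top$. If not, let $J$ be its largest member. Let $\psi$ be the conjunction of the formulas $\neg K_L\chi$ with $K_L\chi\in\Phi\setminus\Gamma$ and $L\subseteq J$, and put $\nu=\nu_J\psi$. Then $\nu\in\Gamma$ by (T). Moreover, $\nu$ provably implies each of these formulas $\neg K_L\chi$, because $\vdash\dual{K_L}\neg K_L\chi\to\neg K_L\chi$ by (KK).

Consider the set
\[
\Theta=\{\nu\}\cup\{\theta\mid B_I\theta\in\Gamma\}\cup\{\theta\mid K_H\theta\in\Gamma\text{ for some }H\subseteq I\}.
\]
Each finite part of $\Theta$ follows from a formula $\xi=\nu\wedge\theta\wedge\bigwedge_{H\subseteq I}\phi_H$ with $B_I\theta\in\Gamma$ and all $K_H\phi_H\in\Gamma$. We have $\dual{B_I}(\nu\wedge\bigwedge_{H\subseteq I}\phi_H)\in\Gamma$. If $c'$ is empty, this is (CBD). Otherwise it follows from (GC), since $\Bel_J\subseteq\Gamma$. By normality $\dual{B_I}\xi\in\Gamma$, so $\xi$ is consistent. Hence $\Theta$ extends to a maximal consistent set $\Delta$.

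As a $B_I$-successor of $\Gamma$, the set $\Delta$ contains $\Bel_I$. If $L\in c'$ and $\gamma\in\Bel_L$, then $K_L\gamma\in\Gamma$, and so $\gamma\in\Delta$. Thus $(\Delta,c'\cup\{I\})$ is generic. Let $t\in S$ be its type, so that $m_I\in t$.

We have $s\sim_It$ by Lemma~\ref{lem:derived}(b), and $s^I\subseteq t^I$ by (KK) and the choice of $c'$. Finally, let $L\in c'$. Then $t^L$ has no new formulas, since $\nu\in\Delta$, and no new marks, since $I\not\subseteq L$. So $s^L=t^L$, and therefore $s\le_It$.\qed
\end{proof}

\paragraph{Approximating the marks}
For a type $s$, let $\hat s$ be the conjunction of the formulas in $\Phi\cap s$ and the negations of those in $\Phi\setminus s$. For a chain $c$, let $\sigma_c$ be the disjunction of the formulas $\hat s$, for those $s\in S$ whose set of marks is $\{m_J\mid J\in c\}$.

Every maximal consistent set containing $\bigcup_{J\in c}\Bel_J$ contains $\sigma_c$. So $\sigma_c$ provably follows from finitely many members of this union. There are finitely many chains, and each $\Bel_J$ is closed under conjunction. We can therefore choose formulas $\gamma_J\in\Bel_J$ such that
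\begin{equation}\label{eq:approx}
\vdash\bigwedge_{J\in c}\gamma_J\to\sigma_c\qquad\text{for every chain }c.
\end{equation}
By recursion from larger to smaller groups, define
\[
\mu_J=K_J\Big(\gamma_J\wedge\bigwedge_{I\supsetneq J}\ \bigwedge_{\substack{K_L\psi\in\Phi\\ L\subseteq J}}\big(\neg K_L\psi\to K_I(\neg K_L\psi\vee\mu_I)\big)\Big).
\]
Then $\mu_J\in\Bel_J$. Indeed, inductively $\vdash B_I\mu_I$ for all $I\supsetneq J$. So each displayed implication is in $\Bel_J$ by (GM), and the closure properties of $\Bel_J$ do the rest.

For a chain $c$, call $(\Gamma,c)$ \emph{admissible} if $\mu_J\in\Gamma$ for all $J\in c$. Generic pairs are admissible. Conversely, if $(\Gamma,c)$ is admissible, then $\sigma_c\in\Gamma$ by (T) and~\eqref{eq:approx}, and so $\tp(\Gamma,c)\in S$. Hence \emph{$S$ is also the set of types of admissible pairs}.

\begin{lemma}[Lifting]\label{lem:lift}
Let $(\Gamma,c)$ be admissible, and let $\Delta$ be an $O$-successor of $\Gamma$, where $O\in\{K_I,B_I\}$. There is a chain $c'$ such that $(\Delta,c')$ is admissible and $\tp(\Gamma,c)\,R_O\,\tp(\Delta,c')$.
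\end{lemma}
\begin{proof}
By Lemma~\ref{lem:derived}(b), $\Gamma$ and $\Delta$ agree on the hard items of all groups contained in $I$. If $\mu_I\in\Delta$, take $c'=\{I\}$. The two types are then related by $R_{B_I}$, which is contained in $R_{K_I}$.

Suppose $\mu_I\notin\Delta$. Then $O=K_I$, because $\vdash B_I\mu_I$. Take $c'=\{J\in c\mid J\subseteq I\}$. Let $K_L\psi$ be any formula in $\Gamma$ with $L\subseteq I$, not necessarily in $\Phi$. By (KK), $\Gamma$ contains $K_L(K_L\psi\vee\mu_I)$, and it also contains the theorem $B_I(K_L\psi\vee\mu_I)$. By (WM), it contains $K_I(K_L\psi\vee\mu_I)$. Hence $K_L\psi\in\Delta$. This applies in particular to the formulas $\mu_J$ with $J\in c'$. So $(\Delta,c')$ is admissible, and $I\notin c'$.

Write $s=\tp(\Gamma,c)$ and $t=\tp(\Delta,c')$. We have shown that $s^I\subseteq t^I$, and these two sets have the same marks. Let $J\in c'$, and let $K_L\psi\in\Phi\setminus\Gamma$ with $L\subseteq J$. Since $J\subsetneq I$ and $\mu_J\in\Gamma$, axiom (T) gives $K_I(\neg K_L\psi\vee\mu_I)\in\Gamma$. Hence $K_L\psi\notin\Delta$. Thus $s^J=t^J$, and so $s\le_It$.\qed
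\end{proof}

\paragraph{Proof of Theorem~\ref{thm:ax}}
Soundness is Proposition~\ref{prop:sound}. The set $S$ satisfies (Q1) by Lemma~\ref{lem:Q1}, and (Q2) by the Existence Lemma and Lemma~\ref{lem:lift}. For (Q3), let $C_\Op\psi\in\Phi$, let $Z\subseteq S$ be the set of types that are safe for it, and put
\[
\zeta=\bigvee_{s\in Z}\Big(\hat s\wedge\bigwedge_{m_J\in s}\mu_J\Big).
\]
Then $\zeta\in\Gamma$ iff there is a chain $c$ such that $(\Gamma,c)$ is admissible and has its type in $Z$.

Let $\zeta\in\Gamma$, and let $\Delta$ be an $O$-successor of $\Gamma$ with $O\in\Op$. By Lemma~\ref{lem:lift}, some admissible pair $(\Delta,c')$ has a type that is an $R_O$-successor in $S$ of a safe type. That type is safe and contains $\psi$, so $\psi\wedge\zeta\in\Delta$. It follows that
\[
\vdash\zeta\to\bigwedge_{O\in\Op}O(\psi\wedge\zeta),
\]
and (Ind) gives $\vdash\zeta\to C_\Op\psi$. Each safe type is the type of an admissible pair $(\Gamma,c)$, for which $\zeta\in\Gamma$. So it contains $C_\Op\psi$, which proves (Q3).

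Since $\phi$ is consistent, it belongs to some $\Gamma$, and $(\Gamma,\emptyset)$ is generic. Thus $S$ is a quasi-model for $\phi$, and Lemma~\ref{lem:q2m} gives a finite topo-e-model satisfying $\phi$.

We used (Fix) only for (T4), and (Ind) only for (Q3). Both conditions are vacuous in $\La(\G,\emptyset)$, so the same argument, carried out in that language, proves the last claim.\qed

\subsection{Evidence-Sharing (Theorem~\ref{thm:dyn})}\label{app:dyn}

\paragraph{Proof of Theorem~\ref{thm:dyn}}
We follow the usual reduction method, as in~\cite{BGG}. A group $J$ has in $\mathfrak M(\share_H)$ the topology and partition that $J\plus H$ has in $\mathfrak M$. So the reduction axioms are valid, and the dynamic system is sound. For the same reason, if $\psi\in\La$, then $[\share_H]\psi$ is equivalent to the formula $\psi^H$ obtained by replacing each group $J$ with $J\plus H$.

Applying this to innermost occurrences removes all dynamic modalities in polynomial time, without increasing the length. Hence Theorem~\ref{thm:fmp} carries over. Since $J\plus A=A$, removing $[\share_A]$ stays within the language of knowledge and belief for the singletons and $A$. So the PSPACE claim follows from Corollary~\ref{cor:table}.

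For completeness, note that provable equivalents can be substituted under every modality. For $K_I$, $B_I$ and $[\share_H]$ this follows from normality. For $C_\Op$, if $\vdash\psi\to\chi$, then (Fix) gives $\vdash C_\Op\psi\to\bigwedge_{O\in\Op}O(\chi\wedge C_\Op\psi)$, and (Ind) gives $\vdash C_\Op\psi\to C_\Op\chi$. Also, $[\share_H]$ distributes over conjunction by normality. Induction on $\psi\in\La_C(\G)$ now gives $\vdash[\share_H]\psi\leftrightarrow\psi^H$. So every dynamic formula is provably equivalent to a static one, and Theorem~\ref{thm:ax} applies.\qed

\end{document}
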